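# When Is 1/e the Threshold for Estimating a Planted Community?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sohn and Wein (2025) showed that planted submatrix and planted dense subgraph share a sharp low-degree threshold, at signal-to-noise ratio $1/e$. We ask whether the two ratios add when both models are observed on the same planted set. We answer this for graphs of bounded average degree $d$. If the Gaussian matrix has any fixed positive strength, the ratios add and the threshold is $1/e$ for every $d$. If the matrix is absent, the threshold is a different curve, which we characterize exactly. It equals $1/e$ if and only if $d\ge d_*$, for a constant $d_*$ between $12.7$ and $148.5$. It equals the information-theoretic threshold if and only if $d\le d_0$, for a constant $d_0$ between $4/e$ and $e$. Thus for $d<d_*$ the computational threshold is discontinuous in the strength of the matrix, and we find the exact polynomial scale of the crossover. Our lower bounds hold at degree $n^\delta$ and are matched by polynomial-time algorithms.

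## 1 Introduction

A hidden community can leave traces in several kinds of data. A common principle in low-rank estimation, known as channel universality [LKZ15], is that the kind of data matters only through one signal-to-noise ratio (SNR). We test this principle on two models for a small community. Let $\theta\in\{0,1\}^n$ have i.i.d. $\mathrm{Ber}(\rho)$ entries, let $S$ be its support, and put $k=\rho n$.

- **Planted Submatrix:** We observe $W_{ij}=\lambda\theta_i\theta_j+Z_{ij}$ for $i\le j$, where the $Z_{ij}$ are i.i.d. $\mathcal N(0,1)$ and $\lambda=\sigma/(\rho\sqrt n)$. The SNR is $\sigma^2$.
- **Planted Dense Subgraph:** We observe $Y_{ij}\sim\mathrm{Ber}(p_0+(p_1-p_0)\theta_i\theta_j)$ for $i<j$, where $p_0=d/n$ and $p_1=p_0+\mu/k$. A member of $S$ has about $\mu$ extra neighbors. The SNR is $\mu^2/d$.

We take $n\to\infty$ with $\rho=n^{-a}$, where $a\in(0,1/2)$ and $d,\mu>0$ are constants. All parameters are known to the estimator. Following [SW22, SW25], we measure the power of degree-$D$ polynomials by

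$$\mathrm{Corr}_{\le D}=\sup_{\deg f\le D}\frac{\mathbb E[f(Y,W)\,\theta_1]}{\sqrt{\rho\,\mathbb E[f(Y,W)^2]}}.$$

*Weak recovery* means correlation $\Omega(1)$. Failure of weak recovery at degree $n^{\Omega(1)}$ is regarded as evidence of computational hardness.

Sohn and Wein [SW25, Theorems 2.2 and 2.4] proved that each model is low-degree hard when its SNR is below $1/e$, using essentially the same dual certificate for both. They proved matching upper bounds for the matrix, and for the graph when $d=\omega(\log^{24}n)$. Their common certificate suggests a question.

> *If both models are observed on the same planted set, is the threshold $\sigma^2+\mu^2/d=1/e$?*

### 1.1 Our Contributions

The answer is yes for every constant $\sigma>0$, but it can fail at $\sigma=0$.

1. **With the matrix present, the SNRs add.** This holds for every $d$, however small $\sigma$ is (Theorem 2.6).

2. **The graph alone has three regimes.** It has a sharp low-degree threshold $\mu_c(d)$ (Theorem 2.3). There are constants $d_0\in[4/e,e)$ and $d_*\in[256/e^3,e^5]$ such that (Theorem 2.4)
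$$\mu_c(d)=1\ \text{ for } d\le d_0,\qquad \mu_c(d)>\max\{1,\sqrt{d/e}\}\ \text{ for } d_0<d<d_*,\qquad \mu_c(d)=\sqrt{d/e}\ \text{ for } d\ge d_*.$$

3. **The crossover is polynomial.** For $\sqrt{d/e}<\mu\le\mu_c(d)$, the problem passes from low-degree hardness to efficient exact recovery at $\sigma^2=\rho^{b_*+o(1)}$. We determine the exponent $b_*\in(0,1]$ (Theorem 2.7).

For example, take $d=1$, $\mu=0.9$ and $\sigma=10^{-6}$. Weak recovery from the graph is information-theoretically impossible, and weak recovery from the matrix is low-degree hard. From both together, a polynomial-time algorithm makes only $o(k)$ errors.

### 1.2 Proof Techniques

The neighborhoods of planted and unplanted vertices are described by two Galton–Watson laws. Let $L_t$ be their likelihood ratio at depth $t$. The norm of the certificate in [SW25] corresponds to $\sup_t\mathbb E L_t^2$, which is finite exactly when $\mu^2/d\le1/e$. A Gaussian observation turns a large second moment into a large signal, so this quantity sets the threshold when $\sigma>0$.

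For the graph alone, what matters is uniform integrability of $(L_t)$. We show that this is equivalent to a fractional moment inequality. The proof uses an exact linear recursion for the information gained at each level of the tree. A comparison inequality, for functions with increasing second derivative, then shows that the critical SNR is monotone in $d$.

Our lower bound must work where the second moment is infinite. We map a polynomial $f$ to a family of functions on Galton–Watson trees that cannot see which vertices are planted. These functions are related to the coefficients of $f$ by a triangular linear system, whose off-diagonal terms come from cycles and Gaussian edges. The fractional moment inequality makes these terms small in operator norm. The problem then reduces to testing between the two trees.

## 2 Main Results

### 2.1 The Model and the Tree Threshold

**Definition 2.1 (Joint model).** We observe $Y$ and $W$ as above, with all entries independent given $\theta$. The case $\sigma=0$ is the graph alone.

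Let $\mathsf Q$ be the law of a Galton–Watson tree with $\mathrm{Poi}(d)$ offspring. Under $\mathsf P$, the root is red, each red vertex has $\mathrm{Poi}(\mu)$ red children, and every vertex has $\mathrm{Poi}(d)$ blue children. Colors are not observed. Put $\xi=\mu/d$. The likelihood ratio of the first $t$ levels is given by

$$L_0=1,\qquad L_{t+1}(T)=e^{-\mu}\prod_i\big(1+\xi L_t(T_i)\big),\tag{1}$$

where the $T_i$ are the subtrees at the children of the root.

**Definition 2.2 (Stability).** For $\kappa\ge1$, let
$$w_t(\kappa)=d\,\mathbb E_{\mathsf Q}(\xi L_t)^\kappa,\qquad w(\kappa)=\sup_t w_t(\kappa).$$
The pair $(\mu,d)$ is *stable* if $w(\kappa)\le1$ for some $\kappa\in[1,2]$. In that case $\kappa_+$ denotes the largest such $\kappa$. Let $\mu_c(d)=\sup\{\mu:(\mu,d)\text{ is stable}\}$.

### 2.2 The Graph Alone

**Theorem 2.3.** *Let $\sigma=0$.*

*(a) (Lower Bound) If $\mu\le\mu_c(d)$, then $\mathrm{Corr}_{\le n^\delta}=o(1)$ for every $\delta<\min\{a,(1-2a)/6\}$.*

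*(b) (Upper Bound) Suppose $\mu>\mu_c(d)$. Let $q>0$ solve $q=1-e^{-\mu q}$, and put $\psi=\Pr(\mathrm{Poi}(\mu q)\ge2)$. For every $\eta>0$ there is $C$ such that $\mathrm{Corr}^2_{\le\log^Cn}\ge\psi-\eta$ for large $n$. Moreover, a polynomial-time algorithm finds $\hat S$ with $\mathbb E|\hat S\cap S|\ge(\psi-\eta)k$ and $\mathbb E|\hat S\setminus S|=o(k)$.*

**Theorem 2.4.** *The function $\mu_c(d)$ is continuous and nondecreasing, $\mu_c(d)^2/d$ is nonincreasing, and $\mu_c(d)\ge\max\{1,\sqrt{d/e}\}$. Furthermore:*

*(a) There is $d_*\in[256/e^3,e^5]$ such that $\mu_c(d)=\sqrt{d/e}$ if and only if $d\ge d_*$. Equivalently, the limit $L=\lim_t L_t$ at $\mu=\sqrt{d/e}$ satisfies $\mathbb E_{\mathsf Q}[L^2\log(\xi L)]\le0$.*

*(b) There is $d_0\in[4/e,e)$ such that $\mu_c(d)=1$ if and only if $d\le d_0$.*

**Proposition 2.5.** *For $\sigma=0$, an unrestricted estimator achieves weak recovery if and only if $\mu>1$.*

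The graph therefore has a statistical-computational gap, in the low-degree sense, exactly when $d>d_0$.

**Discussion.** The constant $1/e$ was found for message passing in [DM15, Mon15, HWX18a, HWX18b]. Montanari [Mon15] studied bounded-degree graphs with a community of linear size, and obtained $1/e$ in a limit of large degree and small $\rho$. Hajek, Wu and Xu [HWX18a] proved that $1/e$ is the threshold for belief propagation when $p_1/p_0=O(1)$, which forces $d\to\infty$. The likelihood ratio recursion and its integer moments come from these works. In our setting, the previous low-degree lower bound is $\mu<\sqrt{d/e}$ [SW25]. Our results show that it is exactly sharp for $d\ge d_*$, and replace it by the sharp bound for all other $d$.

Verzelen and Arias-Castro [VAC15] studied information-theoretic *detection* at bounded degree for $k\ll\sqrt n$. The curves $\mu=1$ and $\mu=\sqrt{d/e}$ both appear in their bounds, and the positive half of Proposition 2.5 adapts their scan test.

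Uniform integrability of a tree likelihood ratio, and amplification along a hidden supercritical subtree, were used for graph alignment in [GLM24]. There the second moment threshold was shown to be sharp in the limit of large degree [GMS24]. Exactness at large fixed degree has a precedent in the Kesten–Stigum bound for three and four communities [MSS23]. Definition 2.2 is a nonlinear analogue of the criteria for multiplicative cascades in [KP76, Big77], and one step of our proof is a spine argument in the style of [LPP95].

The reduction from polynomials to trees was developed at constant degree in [MW25]. Recently, [Li26, FJSW26] proved optimality of message passing at polynomial degree, for Gaussian noise and a fixed prior. Those results do not cover sparse graphs or $\rho\to0$.

### 2.3 The Graph and the Matrix

**Theorem 2.6.** *Let $\sigma>0$ be constant.*

*(a) (Lower Bound) If $\sigma^2+\mu^2/d<1/e$, then $\mathrm{Corr}_{\le n^\delta}=O(\sqrt\rho)$ for every $\delta<\min\{a,1-2a\}$.*

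*(b) (Upper Bound) If $\sigma^2+\mu^2/d>1/e$, then for every $\eta>0$ a polynomial-time algorithm achieves $|\hat S\triangle S|=o(k)$ with probability at least $1-\eta-o(1)$.*

**Theorem 2.7.** *Let $\mu\le\mu_c(d)$ and $\sigma^2=\rho^b$ for a constant $b>0$.*

*(a) (Lower Bound) If $b>2-\kappa_+$, then $\mathrm{Corr}_{\le n^\delta}=o(1)$ for some $\delta>0$.*

*(b) (Upper Bound) If $b<2-\kappa_+$, then a polynomial-time algorithm recovers $S$ exactly with probability $1-o(1)$.*

**Discussion.** Theorem 2.6(a) is a direct extension of the bound in [SW25]. Together with part (b) and Theorem 2.4, it shows that the threshold is continuous at $\sigma=0$ if and only if $d\ge d_*$. The exponent $b_*=2-\kappa_+$ is positive exactly when $\mu^2/d>1/e$.

We have not determined $d_0$ and $d_*$ beyond the stated intervals, and we have not optimized $\delta$. The upper bounds in Theorems 2.6 and 2.7 are randomized algorithms, which we do not convert into polynomials.

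### Organization

Section 3 analyzes the tree and proves Theorem 2.4. Section 4 proves the low-degree lower bounds. Section 5 contains the upper bounds and the proof of Proposition 2.5.

## 3 The Tree Threshold

We use two identities for a Poisson process $\Xi$ of finite intensity $\nu$ [LP17]:
$$\mathbb E\prod_{x\in\Xi}(1+h(x))=e^{\nu(h)},\qquad \mathbb E\sum_{x\in\Xi}h(x,\Xi-x)=\int\mathbb E\,h(x,\Xi)\,\nu(dx).$$
The second is the Mecke formula.

The subtrees $T_i$ form a Poisson process, of intensity $d\mathsf Q$ under $\mathsf Q$ and $d\mathsf Q+\mu\mathsf P$ under $\mathsf P$. This gives (1). Expectations in this section are under $\mathsf Q$ unless marked otherwise. The martingale $L_t$ is at least $e^{-\mu}$ and converges almost surely to a limit $L$. Each $L_t$ has all moments, and

$$w_{t+1}(\kappa)=d\xi^\kappa\exp\Big(d\,\mathbb E\big[(1+\xi L_t)^\kappa-1-\kappa\xi L_t\big]\Big).\tag{2}$$

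In particular $w(1)=\mu$ and $w_{t+1}(2)=(\mu^2/d)e^{w_t(2)}$. Hence $w(2)<1$ when $\mu^2/d<1/e$, $w(2)=1$ at equality, and $w(2)=\infty$ above.

For a vertex $u$ at depth $r$, let $T^{(j)}$ be the subtree at its depth-$j$ ancestor, with the branch toward $u$ removed. Iterating the Mecke formula gives, for $h=h(T^{(0)},\dots,T^{(r-1)})\ge0$,

$$\mathbb E_{\mathsf Q}\sum_{u}h=d^r\,\mathbb E_{\mathsf Q^{\otimes r}}h,\qquad \mathbb E_{\mathsf P}\sum_{u\text{ red}}h=\mu^r\,\mathbb E_{\mathsf P^{\otimes r}}h.\tag{3}$$

### 3.1 Comparison

A *test function* is a $C^2$ function $\phi$ on $(0,\infty)$ such that $\phi,\phi',\phi''$ grow at most polynomially at infinity. Let $X\ge0$ have mean one and all moments. For $u\in[0,1]$, let
$$Z_u=e^{-\mu u}\prod_{i\le \mathrm{Poi}(du)}(1+\xi X_i),$$
where the $X_i$ are independent copies of $X$. This is the exponential of a compound Poisson process with drift. So for $c>0$ we have $\frac{d}{du}\mathbb E\phi(cZ_u)=\mathbb E\,\mathcal A\phi(cZ_u)$, where
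$$\mathcal A\phi(z)=d\,\mathbb E\,\Gamma_{\xi,z}(X),\qquad \Gamma_{\xi,z}(y)=\phi(z+z\xi y)-\phi(z)-z\xi y\phi'(z).$$
Build $Z'$ and $\mathcal A'$ independently from another triple $(\mu',d',X')$. Differentiating $\mathbb E\phi(Z'_uZ_{1-u})$ in $u$ gives

$$\mathbb E\phi(Z_1')-\mathbb E\phi(Z_1)=\mathbb E\big[(\mathcal A'-\mathcal A)\phi(Z'_UZ_{1-U})\big],\qquad U\sim\mathrm{Unif}[0,1].\tag{4}$$

**Lemma 3.1.** *Let $L'_t$ correspond to $(\mu',d')$, with $d'\le d$. Then $\mathbb E\phi(L_t')\ge\mathbb E\phi(L_t)$ for a test function $\phi$ in either of these cases:*

*(i) $\mu'\ge\mu$ and $\phi$ is convex;*

*(ii) $\mu'^2/d'=\mu^2/d$ and $\phi''$ is nondecreasing.*

*Proof.* We induct on $t$. In both cases $\xi'\ge\xi$, and $\Gamma_{\xi',z}$ belongs to the same class as $\phi$. In case (i), $\Gamma_{\xi,z}(y)/\xi$ is nonnegative and nondecreasing in $\xi$. In case (ii),
$$\Gamma_{\xi,z}(y)/\xi^2=z^2y^2\int_0^1(1-u)\,\phi''(z+uz\xi y)\,du$$
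is nondecreasing in $\xi$. Since $d\xi=\mu$ and $d\xi^2=\mu^2/d$, in either case
$$d'\,\mathbb E\Gamma_{\xi',z}(L_t')\ge d'\,\mathbb E\Gamma_{\xi',z}(L_t)\ge d\,\mathbb E\Gamma_{\xi,z}(L_t).$$
Now apply (4). ∎

We have $w(\kappa)=\mu\xi^{\kappa-1}\sup_t\mathbb EL_t^\kappa$. By case (i), $w$ is nondecreasing in $\mu$ and nonincreasing in $d$. By Fatou's lemma it is lower semicontinuous in $(\mu,\kappa)$. Consequently $\kappa_+$ is well defined, and $(\mu,d)$ is stable exactly when $\mu\le\mu_c(d)$.

### 3.2 Stability and Uniform Integrability

**Proposition 3.2.** *The pair $(\mu,d)$ is stable if and only if $(L_t)$ is uniformly integrable.*

*Proof.* If $w(\kappa)\le1$ for some $\kappa>1$, then $(L_t)$ has bounded $\kappa$-th moments. If $w(1)=\mu\le1$, the red tree is almost surely finite. Attaching to the root of a $\mathsf Q$-tree an independent subtree whose law is absolutely continuous with respect to $\mathsf Q$ again gives such a law. Induction on the red tree shows $\mathsf P\ll\mathsf Q$. In both cases $(L_t)$ is uniformly integrable.

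Conversely, assume uniform integrability, and suppose that $w>1$ on $[1,2]$. Then $\mu>1$ and $L=d\mathsf P/d\mathsf Q$. With $A=\xi L$, we have $w(\kappa)=d\,\mathbb EA^\kappa$.

*Step 1: $\mathbb E[A\log A]\le0$.* Let $N_r$ count the red vertices at depth $r$, so that $\mathbb E_{\mathsf P}N_r^2\le\mu^{2r}\cdot\mu/(\mu-1)$. For any vertex at depth $r$, (1) gives $L(T)\ge e^{-\mu}\prod_j\xi L(T^{(j)})$. By (3) and Cauchy–Schwarz,
$$\mathsf P^{\otimes r}\Big(\prod_{j=1}^r A_j>e^\mu K\Big)\le\mu^{-r}\,\mathbb E_{\mathsf P}[N_r\mathbf 1_{L>K}]\le\sqrt{\tfrac{\mu}{\mu-1}\,\mathsf P(L>K)}.$$
The right side is below one for large $K$. If $\mathbb E_{\mathsf P}\log A>0$, the left side would tend to one as $r\to\infty$. So $\mathbb E[A\log A]=\xi\,\mathbb E_{\mathsf P}\log A\le0$.

*Step 2: a large deviation bound.* Let $\tilde w(\kappa)=d\,\mathbb E[A^\kappa;A<H]$. By monotone convergence and compactness, we can fix $H>1$ with $\min_{[1,2]}\tilde w>1$. Put $m_\kappa=\tilde w'(\kappa)/\tilde w(\kappa)$. Since $A$ is unbounded, Step 1 gives $m_1<0$.

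There is $\kappa\in[1,2]$ with $m_\kappa<0$ and $\tilde w(\kappa)e^{2(2-\kappa)m_\kappa}>1$. Indeed, take $\kappa=2$ if $m_2<0$, and otherwise take $\kappa$ just below the first zero of $m$.

Let $A_1,\dots,A_r$ be independent copies of $A$. Put $\Pi=\prod_j A_j$ and $E=\{\Pi<1/2,\ \max_j A_j<H\}$. Tilting each $A_j$ by $A^\kappa\mathbf 1_{A<H}$ and applying the law of large numbers gives
$$d^r\,\mathbb E[\Pi^2;E]=\tilde w(\kappa)^r\,\tilde{\mathbb E}[\Pi^{2-\kappa};\Pi<1/2]\ge(1-o(1))\big(\tilde w(\kappa)e^{2(2-\kappa)m_\kappa}\big)^r.$$
Fix $r$ for which the left side exceeds one.

*Step 3: a linear recursion.* Let $\nu_t$ be the measure on $(0,\infty)$ with density
$$y\mapsto\mathbb E(L_{t+1}-y)_+-\mathbb E(L_t-y)_+\ge0.$$
Then $\nu_t(\phi'')=\mathbb E\phi(L_{t+1})-\mathbb E\phi(L_t)$. The densities telescope, so $\sum_t\nu_t((0,K])\le K$. Each $\nu_t$ is nonzero, since $\mathbb EL_t^2$ is strictly increasing.

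Apply (4) with $(\mu',d')=(\mu,d)$, $X=L_t$ and $X'=L_{t+1}$. Writing $A^{(t)}=\xi Z_U'Z_{1-U}$, we obtain
$$\nu_{t+1}(h)=\int d\cdot\mathbb E\Big[(A^{(t)})^2\,h\big(A^{(t)}(\xi^{-1}+y)\big)\Big]\,\nu_t(dy).$$
This holds for continuous compactly supported $h=\phi''$, and hence for all Borel $h\ge0$. By (1), $A^{(t)}$ converges in law to $A$.

Iterate this identity $r$ times. When the $r$ independent multipliers lie in $E$, the composed affine map sends $y$ to at most $y/2+rH^r/\xi$. It therefore preserves $(0,K]$ whenever $K\ge2rH^r/\xi$. Since $E$ is open, Step 2 and the portmanteau theorem give $t_0$ such that
$$\nu_{t+r}((0,K])\ge\nu_t((0,K])$$
for all $t\ge t_0$ and all such $K$. Choosing $K$ with $\nu_{t_0}((0,K])>0$ contradicts summability. ∎

### 3.3 The Three Regimes

**Lemma 3.3.** *If $w(\kappa)<1$ for some $\kappa\in(1,2]$, then $\mu<\mu_c(d)$.*

*Proof.* We omit the argument $\kappa$. Choose $\hat\mu>\mu$ with $(\hat\mu/\mu)^\kappa=e^{w-1}/w$, and use hats for quantities at $(\hat\mu,d)$. The function $g(y)=y^\kappa-(1+y)^\kappa+1+\kappa y$ is nondecreasing and convex. By Lemma 3.1(i), $\mathbb Eg(\hat\xi\hat L_t)\ge\mathbb Eg(\xi L_t)$. Then (2) gives
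$$\hat w_{t+1}\le\frac{e^{w-1}}{w}\,w_{t+1}\,e^{\hat w_t-w_t}.$$
We claim $\hat w_t\le w_t/w$ for all $t$. This holds at $t=0$. If it holds at $t$, then $\hat w_t-w_t\le1-w$, and the display gives it at $t+1$. Hence $\hat w\le1$. ∎

**Lemma 3.4.** *Let $\kappa\in\{1,2\}$ and $A=\xi L$. Suppose $w(\kappa)=1$ and $m:=d\,\mathbb E[A^\kappa\log A]\le0$. Then $\xi\le e/4^\kappa$.*

*Proof.* By Proposition 3.2, $d\,\mathbb EA=\mu$ and $d\,\mathbb EA^\kappa=1$. The Mecke formula, applied to $\log L=-\mu+\sum_i\log(1+\xi L(T_i))$, gives
$$\mathbb E[L^\kappa\log L]=\mathbb E[L^\kappa]\cdot d\,\mathbb E\big[(1+A)^\kappa\log(1+A)-A\big].$$
Equivalently, $m-\log\xi=d\,\mathbb E[A^\kappa h_\kappa(A)]$, where
$$h_1(y)=\int_0^1\log(1+uy)\,du,\qquad h_2(y)=\frac32+2\int_0^1(1-u)\log(1+uy)\,du.$$
Each function $z\mapsto h_\kappa(e^z)$ is convex with slope in $(0,1)$. Jensen's inequality, under the probability weight $dA^\kappa$, gives
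$$m-\log\xi\ge h_\kappa(e^m)\ge h_\kappa(1)+m.$$
Finally, $h_\kappa(1)=\kappa\log4-1$. ∎

*Proof of Theorem 2.4.* The lower bound on $\mu_c$ follows from the values of $w(1)$ and $w(2)$. Since $w\ge w_0$, we also have $\mu_c\le\max\{1,\sqrt d\}$. Monotonicity of $w$ in $d$ shows that $\mu_c$ is nondecreasing.

Uniform integrability is equivalent to $\sup_t\mathbb E[L_t^2/(K+L_t)]\to0$ as $K\to\infty$. The function $-z^2/(K+z)$ has increasing second derivative. By Lemma 3.1(ii) and Proposition 3.2, stability is preserved when $d$ decreases with $\mu^2/d$ fixed. So $\mu_c^2/d$ is nonincreasing. The two monotonicity properties imply continuity. They also show that the sets in (a) and (b) are intervals of the stated form, provided they are nonempty.

(a) Take $\mu=\sqrt{d/e}$. Then $w$ is convex, $w(2)=1$, and its left derivative at $2$ is $m=d\,\mathbb E[A^2\log A]$. If $m>0$, Lemma 3.3 gives $\mu<\mu_c$. If $m\le0$, then $w\ge1$ on $[1,2]$. Any increase in $\mu$ then makes $w>1$ on $[1,2]$, so $\mu=\mu_c$. This proves the criterion.

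When $m\le0$, Lemma 3.4 gives $(ed)^{-1/2}=\xi\le e/16$, that is, $d\ge256/e^3$. Conversely, if $d\ge e^5$ then $\xi\le e^{-3}$. By (2),
$$w_{t+1}(3)=(\xi/e)\exp\big(3w_t(2)+w_t(3)\big).$$
Induction gives $w(3)\le1=w(2)$, so $m\le0$ by convexity.

(b) Suppose $\mu_c(d)>1$. By monotonicity in $\mu$, at $\mu=1$ we have $w(\kappa)\le1=w(1)$ for some $\kappa>1$. Convexity gives $\mathbb E[A\log A]\le0$, so Lemma 3.4 gives $1/d\le e/4$. Thus $d_0\ge4/e$. Since $e<d_*$, we have $\mu_c(e)>1$, so $d_0<e$. ∎

## 4 Lower Bounds

Theorems 2.3(a) and 2.7(a) follow from the next result with $\kappa=\kappa_+$, since $n\rho^\kappa\ge n^{1-2a}$.

**Proposition 4.1.** *Suppose $w(\kappa)\le1$ for some $\kappa\in[1,2]$. If $1\le D\le1/\rho$ and*
$$D^6\big((n\rho^\kappa)^{-1}+\sigma^2\rho^{\kappa-2}\big)\to0,$$
*then $\mathrm{Corr}_{\le D}=o(1)$.*

Fix $f$ of degree at most $D\le1/\rho$. We may assume that $f$ is multilinear in $Y$. By averaging, we may also assume that it is invariant under permutations of $\{2,\dots,n\}$.

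### 4.1 Diagrams and Coefficients

A *diagram* $\alpha$ is a connected multigraph containing the root vertex $1$. It has $Y$-edges, which form a simple graph, and $W$-edges, which may be loops or parallel. We write $\bullet$ for the root alone, and $\alpha!$ for the product of the factorials of the $W$-multiplicities.

An *extension* $\beta\supseteq\alpha$ is a larger diagram. We always write $v,y,g$ for its numbers of new vertices, new $Y$-edges and new $W$-edges, and set
$$B_0=n^v(d/n)^y,\qquad B_1=k^v(\mu/k)^y.$$
For $R\subseteq V(\alpha)$, the extension is *at $R$* if no new edge meets $V(\alpha)\setminus R$. It is a *forest extension* if $g=0$ and $y=v$, that is, if it only hangs trees of $Y$-edges on $\alpha$.

The sum $\sum^*_{\beta\supseteq\alpha}$ runs over $v\ge0$ and over extensions using $v$ fixed new labels, with weight $1/(v!\,(\beta-\alpha)!)$. The sum $\sum_\alpha^*$ runs over extensions of $\bullet$. For $h$ invariant under relabeling, binomial counting gives

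$$\sideset{}{^*}\sum_{\gamma\supseteq\alpha}\ \sideset{}{^*}\sum_{\beta\supseteq\gamma}h(\gamma,\beta)=\sideset{}{^*}\sum_{\beta\supseteq\alpha}\ \sum_{\alpha\subseteq\gamma\subseteq\beta}h(\gamma,\beta),\tag{5}$$

where parallel edges are distinguished in the last sum.

Let $\partial^\alpha$ differentiate in the variables indexed by the edges of $\alpha$. Put $c_\alpha=\prod_{i=1}^{|V(\alpha)|-1}(1-i/n)$, and define
$$F(\alpha,R)=c_\alpha\,\mathbb E\big[\partial^\alpha f\mid\theta_{V(\alpha)}=\mathbf 1_R\big].$$
This depends only on the isomorphism type of $(\alpha,R)$, and it vanishes when $\alpha$ has more than $D$ edges. We call the vertices of $R$ red and the others blue.

Define $\mathrm{wt}(\alpha,R)$ as the product of the following factors: $k$ for each red non-root vertex, $n$ for each blue non-root vertex, $\mu/k$ for each $Y$-edge inside $R$, and $d/n$ for each other $Y$-edge. Set
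$$\|F\|^2=\sideset{}{^*}\sum_\alpha\sum_{R\ni1}\mathrm{wt}(\alpha,R)F(\alpha,R)^2,\qquad \|F\|_0^2=\sideset{}{^*}\sum_\alpha\mathrm{wt}(\alpha,\emptyset)F(\alpha,\emptyset)^2.$$

**Lemma 4.2.** *We have $\|F\|_0^2+\rho\|F\|^2=O(\mathbb Ef^2)$.*

*Proof.* Given $\theta$, let $p_{ij}$ be the mean of $Y_{ij}$. Parseval's identity for the product measure reads
$$\mathbb E[f^2\mid\theta]=\sum_\alpha\frac1{\alpha!}\prod_{Y\text{-edges }ij}p_{ij}(1-p_{ij})\cdot\mathbb E[\partial^\alpha f\mid\theta]^2,$$
where the sum is over all multigraphs on $[n]$. Keep only the diagrams, and apply Jensen's inequality to the labels outside $V(\alpha)$. There are $c_\alpha n^v/v!$ choices for a set of $v$ non-root vertices. The result follows because $c_\alpha\le1$, $p_1\ge\mu/k$, and $(1-\rho)^{D+1}(1-p_1)^D=\Omega(1)$. ∎

The next identity removes the red vertices. Its case $\alpha=\bullet$ is equivalent to the certificate of [SW25].

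**Lemma 4.3.** *We have $F(\alpha,R)=\sum^*_{\beta\supseteq\alpha\text{ at }R}B_1\lambda^gF(\beta,\emptyset)$.*

*Proof.* Expanding in the means of the observations gives
$$\mathbb E[\partial^\alpha f\mid\theta]=\sum_\gamma\frac{(\mu/k)^{y(\gamma)}\lambda^{g(\gamma)}}{\gamma!}\,\mathbb E[\partial^{\alpha+\gamma}f\mid\theta=0]\prod_{i\in V(\gamma)}\theta_i.$$
Here $\gamma$ ranges over all multigraphs on $[n]$, with $y(\gamma)$ $Y$-edges, $g(\gamma)$ $W$-edges, and non-isolated vertices $V(\gamma)$. Average over the labels outside $V(\alpha)$, and group terms by the root component $\beta$ of $\alpha+\gamma$. Only extensions at $R$ contribute. By the same formula, the sum over the remaining components equals $\mathbb E[\partial^\beta f\mid\theta_{V(\beta)}=0]$. Finally, $c_\alpha\binom{n-|V(\alpha)|}{v}\rho^v=c_\beta k^v/v!$. ∎

*Proof of Theorem 2.6(a).* Put $s=\sigma^2+\mu^2/d$ and $\bar\lambda^2=s/(n\rho^2)$. By Lemma 4.3 and Cauchy–Schwarz,
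$$\mathbb E[f\mid\theta_1=1]^2\le\|F\|_0^2\ \sideset{}{^*}\sum_{\beta:\,y+g\le D}(n\rho^2)^v\Big(\frac{\mu^2}{dn\rho^2}\Big)^y\lambda^{2g}.$$
Merge the two edge types using the binomial theorem. Then choose a spanning tree, followed by the remaining edges. The sum is at most
$$\sum_{v\le D}\frac{(v+1)^{v-1}}{v!}\,s^v\exp\big(\bar\lambda^2(v+1)^2\big).$$
This is $O(1)$ because $es<1$ and $\bar\lambda^2D\to0$. Now apply Lemma 4.2. ∎

### 4.2 Passing to Trees

Define $G(\alpha,R)$ by restricting the sum in Lemma 4.3 to forest extensions. For these, $B_1=\mu^v$. Note that $G(\alpha,\emptyset)=F(\alpha,\emptyset)$.

**Lemma 4.4.** *Let $R$ and $N$ be disjoint sets of vertices of a diagram $\gamma$. There is a function $\Psi$ of the first $D$ levels of uncolored trees $(T_u)_{u\in N}$ such that $\mathbb E_{\mathsf P}\Psi=G(\gamma,R\cup N)$ and*
$$\mathrm{wt}(\gamma,R)\,\mathbb E_{\mathsf Q}\Psi^2=\sideset{}{^*}\sum_\beta\mathrm{wt}(\beta,R)\,G(\beta,R)^2,$$
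$$\mathrm{wt}(\gamma,R\cup N)\,\mathbb E_{\mathsf P}\Psi^2\le\sideset{}{^*}\sum_\beta\ \sum_{R':\,R'\cap V(\gamma)=R\cup N}\mathrm{wt}(\beta,R')\,G(\beta,R')^2.$$
*Here the trees are independent, and $\beta$ ranges over forest extensions of $\gamma$ at $N$.*

*Proof.* We first define a function $\chi_\tau$ for each finite rooted tree $\tau$, starting from $\chi_\bullet=1$. If the root of $\tau$ has subtrees $\tau_1,\dots,\tau_j$, let $\chi_\tau(T)$ be the coefficient of $z_1\cdots z_j$ in
$$\exp\Big(-d\sum_iz_i\,\mathbb E_{\mathsf Q}\chi_{\tau_i}\Big)\prod_l\Big(1+\sum_iz_i\chi_{\tau_i}(T_l)\Big).$$
The product of two such series, for $\tau$ and $\tau'$, has $\mathsf P$-expectation
$$\exp\Big(\mu\sum_iz_i\mathbb E_{\mathsf P}\chi_{\tau_i}+\mu\sum_{i'}z'_{i'}\mathbb E_{\mathsf P}\chi_{\tau'_{i'}}+\sum_{i,i'}z_iz'_{i'}\,(d\,\mathbb E_{\mathsf Q}+\mu\,\mathbb E_{\mathsf P})[\chi_{\tau_i}\chi_{\tau'_{i'}}]\Big).$$
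Its $\mathsf Q$-expectation is the same, with the terms containing $\mu$ removed.

Extracting coefficients and inducting gives $\mathbb E_{\mathsf P}\chi_\tau=\mu^{|\tau|}$, where $|\tau|$ counts edges. It also expresses $\mathbb E[\chi_\tau\chi_{\tau'}]$ as a sum over isomorphisms between a rooted subtree of $\tau$ and a rooted subtree of $\tau'$, together with a coloring of the matched subtree. The coloring obeys three rules:

- the root is red under $\mathsf P$ and blue under $\mathsf Q$;
- children of blue vertices are blue;
- no unmatched edge meets a blue vertex.

Each matched non-root vertex contributes a factor $\mu$ if red and $d$ if blue. Each unmatched edge contributes a factor $\mu$.

Now sum over forests $\tau=(\tau_u)_{u\in N}$ to define
$$\Psi=\sideset{}{^*}\sum_\tau G(\gamma+\tau,R)\prod_{u\in N}\chi_{\tau_u}(T_u).$$
Hanging trees at a disjoint union of two sets is the same as hanging them at one set and then at the other. This gives $\mathbb E_{\mathsf P}\Psi=G(\gamma,R\cup N)$.

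For the second moments, use (5) to sum first over the two matched forests. If they have $v$ non-root vertices, the $v!$ bijections between their labels cancel one factor $1/v!$. This leaves a single starred sum over $\beta$. For each coloring $R'$, the unmatched parts of the two forests each sum to $G(\beta,R')$. The factors $\mu$ and $d$ from matched vertices are exactly the factors by which $\mathrm{wt}$ grows. Under $\mathsf Q$ only $R'=R$ occurs. Under $\mathsf P$, dropping the second coloring rule adds nonnegative terms. ∎

Let $\Lambda=\prod_{u\in N}L_D(T_u)$. Since $\Psi$ does not see colors, $\mathbb E_{\mathsf P}\Psi^j=\mathbb E_{\mathsf Q}[\Lambda\Psi^j]$ for $j=1,2$. For any $b_0,b_1>0$, Cauchy–Schwarz then gives

$$(b_1\mathbb E_{\mathsf P}\Psi)^2\le\mathbb E_{\mathsf Q}\Big[\frac{b_1^2\Lambda^2}{b_0+b_1\Lambda}\Big]\cdot\big(b_0\,\mathbb E_{\mathsf Q}\Psi^2+b_1\,\mathbb E_{\mathsf P}\Psi^2\big).\tag{6}$$

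### 4.3 Removing Cycles and Gaussian Edges

An extension is a *core extension* if no new vertex is a leaf attached by a $Y$-edge. Repeatedly deleting such leaves decomposes any extension uniquely into a core extension followed by a forest extension. So Lemma 4.3 and (5) give

$$F(\alpha,R)=\sideset{}{^*}\sum_{\gamma\supseteq\alpha\text{ core, at }R}B_1\lambda^g\,G(\gamma,R\cup N),\qquad N=V(\gamma)\setminus V(\alpha).\tag{7}$$

Let $\Delta=y+g-v\ge0$, and call $j=\Delta+g$ the *complexity* of the core extension. Only $\gamma=\alpha$ has complexity zero. Let $H_j(\alpha,R)$ be the part of (7) with complexity $j$, so that $F=G+\sum_{j\ge1}H_j$.

**Lemma 4.5.** *Consider diagrams with at most $D$ edges.*

*(i) A diagram has at most $(D+1)^{4j}$ isomorphism types of core extensions of complexity $j$.*

*(ii) Given $\beta$, at most $(D+1)^{2j}$ pairs $\alpha\subseteq\gamma$ are such that $\gamma$ is a core extension of $\alpha$ of complexity $j$ and $\beta$ is a forest extension of $\gamma$ at $V(\gamma)\setminus V(\alpha)$.*

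*Proof.* Build a core extension one walk at a time. Each walk starts at an existing vertex and follows unused edges through fresh vertices. It stops on reaching a previously visited vertex or a leaf. Exactly $\Delta$ walks stop in the first way, and at most $g$ stop in the second.

Each of these at most $j$ walks is specified by its start, length and end, in at most $(D+1)^3$ ways, with length zero for an absent walk. The set of new $W$-edges is specified in at most $(D+1)^j$ ways. This proves (i).

Only the first and last edge of a walk can meet $V(\alpha)$. So $\alpha$ is the root component left after deleting at most $2j$ edges from $\beta$. Given $\alpha$, deleting leaves recovers $\gamma$. This proves (ii). ∎

**Lemma 4.6.** *Under the assumptions of Proposition 4.1, $\|F-G\|=o(1)\|G\|$, uniformly in $f$.*

*Proof.* Let $M=\sup_t\mathbb E_{\mathsf Q}L_t^\kappa$ and $m=Mn\rho^\kappa$. The assumption $w(\kappa)\le1$ says that $d\xi^\kappa\le1/M$. Put $\zeta=\max\{1/m,\lambda^2m\}$. Since $\lambda^2m=M\sigma^2\rho^{\kappa-2}$, we have $D^6\zeta\to0$.

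Fix a term of (7), and define
$$\mathcal N(\alpha,R,\gamma)=\sideset{}{^*}\sum_\beta\ \sum_{R':\,R'\cap V(\alpha)=R}\mathrm{wt}(\beta,R')\,G(\beta,R')^2,$$
where $\beta$ ranges over forest extensions of $\gamma$ at $N$. We have $\mathrm{wt}(\gamma,R\cup N)=B_1\mathrm{wt}(\alpha,R)$. Since $\mu/k\ge d/n$ for large $n$, we also have $\mathrm{wt}(\gamma,R)\ge B_0\mathrm{wt}(\alpha,R)$. Lemma 4.4 therefore gives
$$\mathrm{wt}(\alpha,R)\,\big(B_0\mathbb E_{\mathsf Q}\Psi^2+B_1\mathbb E_{\mathsf P}\Psi^2\big)\le2\,\mathcal N(\alpha,R,\gamma).$$
For $\kappa\in[1,2]$ and $x\ge0$, we have $x^2/(B_0+x)\le x^\kappa B_0^{1-\kappa}$. Hence
$$\lambda^{2g}\,\mathbb E_{\mathsf Q}\frac{B_1^2\Lambda^2}{B_0+B_1\Lambda}\le\lambda^{2g}(n\rho^\kappa)^{v-y}(d\xi^\kappa)^yM^v\le\lambda^{2g}m^{v-y}=(\lambda^2m)^gm^{-\Delta}\le\zeta^j.$$
By (6),
$$\mathrm{wt}(\alpha,R)\,\big(B_1\lambda^gG(\gamma,R\cup N)\big)^2\le2\zeta^j\,\mathcal N(\alpha,R,\gamma).$$
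Each isomorphism type has total weight at most one in a starred sum. Apply Cauchy–Schwarz with Lemma 4.5(i), and then (5) with Lemma 4.5(ii):
$$\|H_j\|^2\le2\zeta^j(D+1)^{4j}\sideset{}{^*}\sum_\alpha\sum_{R\ni1}\ \sideset{}{^*}\sum_{\gamma\text{ of complexity }j}\mathcal N(\alpha,R,\gamma)\le2\big((D+1)^6\zeta\big)^j\|G\|^2.$$
Summing the square roots over $j\ge1$ completes the proof. ∎

### 4.4 Putting It Together

*Proof of Proposition 4.1.* The norm $\|G\|$ is finite, so Lemmas 4.2 and 4.6 give
$$\rho\|G\|^2=O(\mathbb Ef^2),\qquad \rho\|F-G\|^2=o(\mathbb Ef^2).$$
Apply Lemma 4.4 with $\gamma=\bullet$, $R=\emptyset$ and $N=\{1\}$, and then (6) with $(b_0,b_1)=(1,\rho)$. This gives
$$\rho^2G(\bullet,\{1\})^2\le\rho\,\mathbb E_{\mathsf Q}\Big[\frac{\rho L_D^2}{1+\rho L_D}\Big]\big(\|F\|_0^2+\rho\|G\|^2\big)=o(\rho\,\mathbb Ef^2).$$
The last step uses uniform integrability (Proposition 3.2). Finally,
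$$|\mathbb E[f\theta_1]|=\rho\,|F(\bullet,\{1\})|\le\rho\,|G(\bullet,\{1\})|+\rho\|F-G\|=o\big(\sqrt{\rho\,\mathbb Ef^2}\big).\qquad∎$$

## 5 Upper Bounds

We need a tree that retains the dependence on $\rho$. Let every vertex have $\mathrm{Poi}(d)$ children with i.i.d. $\mathrm{Ber}(\rho)$ labels. Let every vertex labeled $1$ also have $\mathrm{Poi}(\mu)$ *extra* children labeled $1$. Write $\mathsf P_0$ and $\mathsf P_1$ for the laws with root label $0$ and $1$.

An *exploration* repeatedly opens a discovered vertex and reveals all its neighbors.

**Lemma 5.1.** *Explore $Y$ from one or two roots with given labels. Consider an outcome that is a labeled forest, with one root per component and at most $N=\log^{O(1)}n$ vertices. Its probability is $1+O(N^2/k)$ times its probability in independent trees with those root labels.*

*Proof.* Let the outcome have $v$ non-root vertices and $o$ opened vertices, of which $o_1$ are labeled $1$. In both models its probability is a product of a symmetry factor, the label probabilities, the edge probabilities $p_{ij}$, and two further factors. On the tree these two factors are $n^v$ and $e^{-do-\mu o_1}$.

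In the graph, the first is a falling factorial, equal to $n^v(1+O(N^2/n))$. The second is the probability that the opened vertices have no other edges. Pairs inside the forest contribute $1-O(N^2/k)$ to it. Each outside vertex independently contributes $1-(do+\mu o_1)/n+O(\rho N^2/k^2)$. Multiplying these factors gives the claim. ∎

### 5.1 The Graph Alone

*Proof of Theorem 2.3(b).* The depth-$t$ likelihood ratio $\Lambda_t$ of $\mathsf P_1$ to $\mathsf P_0$ satisfies $\Lambda_0=1$ and
$$\Lambda_{t+1}(T)=e^{-\mu}\prod_i\Big(1+\frac{\xi\Lambda_t(T_i)}{1-\rho+\rho\Lambda_t(T_i)}\Big).$$
Put $\bar\Lambda_t=\min\{\Lambda_t,1/\rho\}$ and $c=\min\{1,\xi e^{-\mu}/2\}$. For distinct children $i$ and $i'$,
$$\Lambda_{t+1}(T)\ge c\,\bar\Lambda_t(T_i),\qquad \Lambda_{t+1}(T)\ge c^2\,\bar\Lambda_t(T_i)\bar\Lambda_t(T_{i'}).$$
So if two vertices at depth $r$ have $\bar\Lambda_t\ge x$, then the root has $\bar\Lambda_{t+r}\ge c^{2r}\min\{x^2,1/\rho\}$.

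*Amplification.* By Proposition 3.2, $(L_t)$ is not uniformly integrable. Hence there is $c_0\in(0,q/2)$ such that, for every $K$, some $t$ has $\mathsf P(L_t>K)>c_0$. For fixed $t$, as $\rho\to0$, we have $\Lambda_t\to L_t$ pointwise and $\mathsf P_1\to\mathsf P$ in total variation on the first $t$ levels. So $\mathsf P_1(\bar\Lambda_t\ge K)\ge c_0$ for large $n$.

The descendants of the root through extra children form a $\mathrm{Poi}(\mu)$ branching process, with generation sizes $N_r$ and survival probability $q$. Given $\varepsilon\in(0,q/2)$, fix $r$ with $\Pr(\mathrm{Bin}(N_r,c_0)\ge2)\ge q-\varepsilon$. Then
$$\mathsf P_1(\bar\Lambda_t\ge x)\ge c_0\quad\Longrightarrow\quad\mathsf P_1\big(\bar\Lambda_{t+r}\ge c^{2r}\min\{x^2,1/\rho\}\big)\ge q-\varepsilon\ge c_0.$$
Start from $x=K=2c^{-4r}$. Until it saturates, each step raises $x$ to at least $x^{3/2}$. So some $t=O(\log\log n)$ has $\mathsf P_1(\bar\Lambda_{t-1}\ge c^{2r}/\rho)\ge q-\varepsilon$. Two extra children of this kind force $\Lambda_t\ge c^{4r+2}\rho^{-2}$. Together with Markov's inequality, this gives
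$$\mathsf P_1(\Lambda_t\ge\rho^{-3/2})\ge\Pr\big(\mathrm{Poi}(\mu(q-\varepsilon))\ge2\big),\qquad \mathsf P_0(\Lambda_t\ge\rho^{-3/2})\le\rho^{3/2}.$$

*The algorithm.* The first $t$ levels have at most $N=\log^{O(1)}n$ vertices with probability $1-o(1)$. Put $i$ in $\hat S$ if the depth-$t$ exploration from $i$ is a tree with at most $N$ vertices and has $\Lambda_t\ge\rho^{-3/2}$. For small $\varepsilon$, Lemma 5.1 gives the claims about $\hat S$. It also shows that $\mathbf 1_{1\in\hat S}$ has squared correlation at least $\psi-\eta/2$.

*The polynomial.* Write $\mathbf 1_{1\in\hat S}=\sum_TY^T\mathbf 1_{B_T=0}$. The sum is over at most $(nN)^N$ accepted trees on $[n]$, and $Y^T$ is the product of their edge variables. The variable $B_T$ counts the edges outside $T$ that meet a vertex of $T$ of depth less than $t$.

Replace $\mathbf 1_{B_T=0}$ by $\sum_{j\le J}(-1)^j\binom{B_T}{j}$. The error is at most $2^{B_T}\mathbf 1_{B_T>J}\le2^{-J}4^{B_T}$. Averaging over each outside vertex, as in Lemma 5.1, gives $\mathbb E\,16^{B_T}=e^{O(N)}$. So some $J=O(N\log n)$ makes the total $L^2$ error at most $1/n$. The resulting polynomial has degree at most $N+J$. ∎

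### 5.2 A Matrix of Constant Strength

*Proof of Theorem 2.6(b).* Fix $\varepsilon\in(0,1)$ with $s:=(1-\varepsilon)\sigma^2+\mu^2/d>1/e$. A sample from $\mathcal N(x,1)$ can be split into independent samples from $\mathcal N(c_jx,1)$ whenever $\sum_j c_j^2\le1$. We use this to split $W$ into matrices that are independent given $\theta$:

- a symmetric matrix $W^{(0)}$ with signal $\lambda_0\theta\theta^\top$, where $\lambda_0=\sqrt{1-\varepsilon}\,\lambda$;
- for $j\ge1$, a matrix $W^{(j)}$ with $n^2$ independent noise entries and signal $2^{-j}\sqrt\varepsilon\,\lambda\,\theta\theta^\top$.

Define the *quality* of a vector $x$ to be $\langle x,\theta\rangle/(\rho\sqrt n\,\|x\|)$.

*A vector of large constant quality.* Let $\lambda_Y=(p_1-p_0)/\sqrt{p_0(1-p_0)}$ and $\bar\lambda^2=\lambda_0^2+\lambda_Y^2\sim s/(n\rho^2)$. Put
$$A_{il}=\frac1{\bar\lambda}\Big(\lambda_0W^{(0)}_{il}+\lambda_Y\frac{Y_{il}-p_0}{\sqrt{p_0(1-p_0)}}\Big).$$
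Then $\mathbb E[A_{il}\mid\theta]=\bar\lambda\theta_i\theta_l$ and $\mathbb E[A_{il}^2\mid\theta]=1+O(1/\rho)\,\theta_i\theta_l$.

As in [SW25], we sum over trees. For a constant $D$, let $x_i=\sum_\alpha A^\alpha$, over the $D$-edge trees containing $i$. Their number is asymptotic to $c_Dn^D$, where $c_D=(D+1)^{D-1}/D!$. Thus $\mathbb E\langle x,\theta\rangle\sim kc_D(sn)^{D/2}$.

Expand $\mathbb E[A^\alpha A^\beta]$ for two trees containing $i$. Call an edge *heavy* if it contributes a factor $\theta_i\theta_l$. Suppose that the trees share $\ell$ edges and that their union has cycle rank $c$. Suppose also that the heavy subgraph has $v_h$ vertices, $e_h$ edges and $j$ components, so that $v_h-e_h\ge j-c$. All terms of this shape together contribute
$$O\big(n^{2D-\ell-c}\cdot n^{-(D-\ell)}\rho^{v_h-e_h}\big)=O(n^Dk^{-c}\rho^j).$$
The case $j=0$ forces $\alpha=\beta$. Hence $\mathbb E\|x\|^2\sim c_Dn^{D+1}$.

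Only intersecting trees contribute to $\mathrm{Var}\langle x,\theta\rangle$. The same count applies, with one more free vertex. When $j=0$, the factor $\theta_i$ supplies a factor $\rho$. So the variance is $O(kn^D)$, which is negligible compared with the squared mean.

By the Chebyshev and Markov inequalities, $x$ has quality at least $\frac12\sqrt{\eta c_Ds^D}$ with probability at least $1-\eta/2-o(1)$. Since $es>1$, this quality is arbitrarily large when $D$ is large.

*Boosting.* Let $t_j=2^jK$ for a large constant $K$, and take $x^{(1)}=x$. Suppose $x^{(j)}$ has quality at least $4^jK/(\sqrt\varepsilon\sigma)$. Given $\theta$ and the past, $W^{(j)}x^{(j)}/\|x^{(j)}\|$ has law $\mathcal N(t\theta,I)$ for some $t\ge t_j$. Let $x^{(j+1)}$ indicate the entries of this vector that exceed $t_j/2$.

Put $\varepsilon_j=e^{-t_j^2/16}$. Each entry is misclassified with probability at most $\varepsilon_j^2$. So, except with probability $2\varepsilon_j$, there are at most $\varepsilon_jn$ false positives and at most $\varepsilon_j|S|$ false negatives. We stop once $\varepsilon_j\le\rho^2$, at which point there are $o(k)$ errors.

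Before stopping, $t_j^2=O(\log n)$. Since $|S|\sim k$ with high probability, the new quality is at least $\frac12(2\rho+\varepsilon_j)^{-1/2}$. This exceeds $4^{j+1}K/(\sqrt\varepsilon\sigma)$ when $K$ and $n$ are large, so the induction continues. Finally, $\sum_j2\varepsilon_j\le\eta/2$ for large $K$. ∎

### 5.3 A Matrix of Vanishing Strength

*Proof of Theorem 2.7(b).* Fix $\kappa_+<\kappa'<\kappa<2-b$. We use the graph to find about $n\rho^\kappa$ vertices, of which an inverse polylogarithmic fraction are planted.

*A local rule.* For a vertex $u$ at depth $r$, let $\Pi_u=\prod_{j=0}^{r-1}\xi L_{r-j}(T^{(j)})$. By (3), for every $z\ge1$ and every $h\ge0$ depending on the first $r$ levels,
$$\mathbb E_{\mathsf Q}\sum_u\Pi_u^{z}=\prod_{i=1}^rw_i(z),\qquad \mathbb E_{\mathsf P}\sum_{u\text{ red}}h(T,u)=\mathbb E_{\mathsf Q}\sum_u\Pi_u\,h(T,u).$$
We claim that some $r$ and some $x>1$ satisfy
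$$\mathbb E_{\mathsf Q}\sum_u\Pi_u\mathbf 1_{\Pi_u\ge x}>x^{1-\kappa}.$$
Otherwise, integrating the tail would bound $\mathbb E_{\mathsf Q}\sum_u\Pi_u^{\kappa'}\mathbf 1_{\Pi_u>1}$ uniformly in $r$. The remaining terms contribute at most $\mathbb E_{\mathsf Q}\sum_u\Pi_u^{\kappa_+}\le1$. So $\prod_{i\le r}w_i(\kappa')$ would be bounded, contradicting $w(\kappa')>1$.

The strict inequality persists if we require the first $r$ levels to have at most $N_0$ vertices, for a large constant $N_0$. On such trees, *activate* each $u$ with $\Pi_u\ge x$, independently with a fixed probability. Choose this probability so that the mean number of active red vertices under $\mathsf P$ is exactly $\pi=x^{1-\kappa}<1$. The mean number of active vertices under $\mathsf Q$ is then at most $\pi/x$.

*Iterating the rule.* Apply the rule from a vertex $i$, then below each active vertex, for a total of $J=\lceil\log_x(1/\rho)\rceil$ rounds. Abort on finding a cycle or more than $CJ$ vertices. Let $B$ be the set of $i$ for which the exploration is not aborted and the last round activates a vertex. Note that $\pi^J=\Theta(\rho^{\kappa-1})$.

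Under $\mathsf P_0$ and $\mathsf P_1$, without the abort rule, the active vertices form a two-type branching process with at most $N_0$ offspring. Its mean matrix satisfies
$$M_{00}\le\pi/x+O(\rho),\qquad M_{01}=O(\rho),\qquad M_{10}=O(1),\qquad M_{11}=\pi+O(\rho).$$
Sum over the label sequences of active chains, with a $\mathrm{Ber}(\rho)$ root. The all-zero sequence contributes $O(\rho\pi^J)$. Sequences with $l\ge1$ runs of ones contribute at most $(J+2)^{2l}O(\rho)^l\pi^J$. By Lemma 5.1,
$$\Pr(i\in B)=O(\rho J^2\pi^J).$$

Under $\mathsf P_1$, let $X$ count the active chains of length $J$ whose members are all labeled $1$. Let $V\ge X$ count the explored vertices. Then $\mathbb EX\sim\pi^J$. Along a given chain there are at most $N_0J$ explored vertices. Each active vertex off the chain starts an independent exploration of mean size $O(1)$, since the process is subcritical. Hence $\mathbb E[XV]=O(J)\,\mathbb EX$.

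For large $C$, it follows that $\mathbb E[X;V\le CJ]\ge\mathbb EX/2$. On this event $X\le CJ$, so Lemma 5.1 gives
$$p:=\Pr(i\in B\mid\theta_i=1)=\Omega(\pi^J/J).$$

*Concentration.* For $i\ne i'$, vertex-disjoint explorations contribute at most $(1+o(1))\rho^2p^2$ to $\Pr(i,i'\in B\cap S)$, by Lemma 5.1. For intersecting explorations, first reveal the one from $i$. It contains $i'$ with probability $O(J/n)$. Otherwise $\theta_{i'}=1$ with probability at most $\rho$, and the second exploration meets the first with probability $O(J^2p_1)$. So intersections contribute $O(\rho^2pJ^2/k)$.

Since $kp/J^2\to\infty$, Chebyshev's inequality gives $|B\cap S|\ge kp/2$ with high probability. Markov's inequality gives $|B|\le kJ^3\pi^J$ with high probability.

*Using the matrix.* Given $\theta$ and $B$, the statistic $|B|^{-1/2}\sum_{l\in B}W_{il}$ has law $\mathcal N(t\theta_i,1)$, where
$$t^2=\frac{\lambda^2|B\cap S|^2}{|B|}=\Omega\big(\rho^{\,b+\kappa-2}J^{-5}\big)=n^{\Omega(1)}.$$
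Thresholding at $\log n$ recovers every label with high probability. ∎

### 5.4 Unrestricted Estimators

*Proof of Proposition 2.5.* First let $\mu\le1$. Let $E_N$ be the event that $\theta_1=1$ and that the component of vertex $1$ in $Y[S]$ is a tree with at most $N$ vertices. A $\mathrm{Poi}(\mu)$ branching process dies out. So for any $\eta>0$, we can fix $N$ with $\mathbb E(\theta_1-\mathbf 1_{E_N})^2\le\eta\rho$ for large $n$.

Suppose this component is a given tree on $j\le N$ vertices. Setting its labels to zero is an injective map $\theta\mapsto\theta'$, and
$$\frac{\Pr(\theta,Y)}{\Pr(\theta',Y)}\le\Big(\frac\rho{1-\rho}\Big)^j\Big(\frac{p_1}{p_0}\Big)^{j-1}=O(\rho).$$
Thus $\Pr(E_N\mid Y)\le O(\rho)X$, where $X$ counts the subtrees of $Y$ that contain vertex $1$ and have at most $N$ vertices. It follows that
$$\mathbb E[\Pr(E_N\mid Y)^2]\le O(\rho)\,\mathbb E[\theta_1X]=O(\rho^2).$$
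Every estimator therefore has correlation at most $\sqrt\eta+o(1)$.

Now let $\mu>1$. Write $Y=Y^0\cup Y^1$, where $Y^0\sim G(n,d/n)$ and $Y^1$ is a random graph on $S$ with edge probability $(1+o(1))\mu/k$. With high probability, the giant component of $Y^1$ has at most $2k$ vertices and at least $ck$ more edges than vertices, for a constant $c>0$ (see [VAC15, Lemma 5]). Let $\hat S$ be a uniformly random vertex set with these two properties in $Y$, or the empty set if there is none.

The probability that some $v\le2k$ vertices span at least $v+ck/2$ edges of $Y^0$ is at most
$$\sum_{v\le2k}\Big(\frac{en}v\Big)^v\Big(\frac{edv}{2n}\Big)^{v+ck/2}\le e^{O(k)}\rho^{ck/2}=o(1).$$
So with high probability $\hat S$ spans at least $ck/2$ edges of $Y^1$. The squared degrees of $Y^1$ sum to $O(k)$ with high probability, and Cauchy–Schwarz gives $|\hat S\cap S|=\Omega(k)$. By symmetry, $\Pr(1\in\hat S\mid Y)$ has correlation $\Omega(1)$. ∎
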